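# THE VOLUME–WIDTH FRONTIER OF LOCALLY PRIVATE QUANTILE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A locally private channel for $k$ quantiles can be tuned to give a small confidence ellipsoid or short simultaneous intervals. We ask how well one channel can do both. Each efficiency is measured in users, against the best $\varepsilon$-private channel for that purpose alone. The attainable pairs form a convex set, which sequential interaction does not enlarge for regular estimators. For equally spaced levels and widths in rank units, we determine this set as $k\to\infty$ in three phases. If $e^\varepsilon\ll\log^3k$, the efficiencies sum to at most one, so dividing the users between two channels is optimal. If $\log^3k\ll e^\varepsilon\ll k$, the frontier is a parabola. If $e^\varepsilon\gg k$, the conflict disappears. The best common efficiencies are $1/2$, $16/25$ and $1$. As $\varepsilon\to0$, we also obtain the frontier for every positive continuous density on a compact interval. Explicit channels attain these limits.

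## 1 INTRODUCTION

A published table of percentiles is read in two ways. Some readers test the table as a whole against a reference population, while others want an error bar for each entry. Under $\varepsilon$-local differential privacy (LDP), one set of reports must serve both, because each user spends the privacy budget at collection. The target is

$$\boldsymbol Q=(Q_1,\dots,Q_k)^\top,\qquad Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\dots<\tau_k<1.$$

Anonymous (2027) selects a channel from a finite library, by ellipsoid volume or by maximum interval width, and observes that the two choices can differ. We ask how much of that conflict remains when every private channel is available.

Each objective has been studied alone. Staircase channels are extremal for a broad class of utilities (Kairouz et al., 2016), and subset selection is optimal for symmetric frequency estimation (Wang et al., 2016; Ye & Barg, 2018). Tree reports answer range queries (Cormode et al., 2019). With such reports, Liu & Hu (2026) obtain simultaneous quantile intervals of width $O(\log^{3/2}k/(\varepsilon\sqrt n))$ for $\varepsilon\le1$. Liu et al. (2026) find the order of the integrated squared error for $F$ by sharing an information budget among resolutions. In the central model, Bairaktari et al. (2026) prove a maximum-error lower bound of order $\log^{3/2}k$ for $k$ prefix sums. A frontier between efficiencies requires more than these orders: it needs an inequality that contains both criteria with exact constants.

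Two difficulties arise. First, maximum width is a quantile of a Gaussian supremum, and it is not evident that symmetrizing a channel improves it. Compromise designs (Cook & Wong, 1994) and symmetrization (Kiefer, 1975) rely on convexity, which fails for the tube approximation to band width (Kuriki & Wynn, 2019). Second, coordinate variances do not determine the supremum, so a channel might gain by correlating its errors.

The (B)-theorem of Cordero-Erausquelin et al. (2004) removes the first difficulty. We deduce from it that inverse squared width is concave in the information matrix. For the second, we prove a sharp lower bound for random Fourier series with an arbitrary spectrum, using a change of measure from multiplicative chaos (Kahane, 1985). These tools show that volume is determined by the highest frequencies of a report and width by the remaining ones. At strong privacy the two compete for a single budget. At weaker privacy, sampling noise governs width, and one report can carry both coarse and fine information.

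Section 2 defines the criteria and channels, and Section 3 states the results. Section 4 compares mechanisms and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 CHANNELS FOR TWO CONFIDENCE GEOMETRIES

### 2.1 Channel information

Put $d=k+1$ and $\lambda=e^\varepsilon-1$. The quantiles cut the line into categories $c=0,\dots,k$ with public probabilities $\pi_c=\tau_{c+1}-\tau_c$, where $\tau_0=0$ and $\tau_d=1$. A channel is a finite column-stochastic matrix with $\mathsf Q_{y,c}\le e^\varepsilon\mathsf Q_{y,c'}$. Its output $Y$ has law $r_y=\sum_c\pi_c\mathsf Q_{y,c}$. Define

$$\ell_y=(\mathsf Q_{y,c}/r_y)_{c},\qquad K=\operatorname{Cov}(\ell_Y),\qquad J=\nabla^\top K\nabla .$$

Here $(\nabla z)_c=z_{c+1}-z_c$ for $z\in\mathbb R^k$, with $z_0=z_d=0$. Assigning users to several channels at random averages their matrices $K$.

Assume the density $f$ is positive and continuous near each $Q_j$, and let $D=\operatorname{diag}\{f(Q_j)\}$. The matrix $\Sigma=J^{-1}$ is the optimal decoded covariance of Anonymous (2027, Theorem 2.1); see Appendix A. Under a local Hölder condition, that paper's online estimator with sublinear pilot samples has limiting covariance $D^{-1}\Sigma D^{-1}$. We compare these limits, so $n\to\infty$ before $k\to\infty$.

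### 2.2 Precision criteria and the efficiency region

Fix $\alpha\in(0,1)$ and let $Z\sim N(0,J^{-1})$. Let $\rho$ be the $(1-\alpha)$ quantile of $\|D^{-1}Z\|_\infty$. Set

$$V=(d^{-1}\det J)^{1/k},\qquad W=\rho^{-2},$$

with both equal to zero for singular $J$. We regard them as functions of either $J$ or $K$, and write $W_0$ for $W$ when $D=I$.

The Wald ellipsoid has volume proportional to $(nV)^{-k/2}$. The least maximum half-width of a centered confidence rectangle is $(nW)^{-1/2}$. Thus doubling either precision is equivalent to doubling the number of users. The studentized rectangle of Anonymous (2027), whose sides are proportional to standard errors, has an analogous precision $\widetilde W\le W$.

Let $V^*$ and $W^*$ be the suprema over all channels. The efficiency region and the best common efficiency are

$$\mathcal R=\{(v,w)\in[0,1]^2:\text{ some channel has }V\ge vV^*,\ W\ge wW^*\},\qquad \eta^*=\sup\{\eta:(\eta,\eta)\in\mathcal R\}.$$

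### 2.3 Three reporting channels

Take $\tau_j=j/d$ and identify the categories with the cycle $\mathbb Z_d$. A random set $S$ with $\mathbb P(c\in S)=s$ for every $c$ defines the channel

$$\mathsf Q_{A,c}=\mathbb P(S=A)\,\frac{1+\lambda\mathbf 1\{c\in A\}}{1+\lambda s},\qquad A\subseteq\mathbb Z_d. \tag{1}$$

Write $L=\log d$ and

$$u(s)=\frac{\lambda s}{1+\lambda s},\qquad t(s)=\frac{\lambda^2s(1-s)}{(1+\lambda s)^2},\qquad p=\frac1{\lambda+2},\qquad T=t(p)=\sinh^2(\varepsilon/2).$$

The function $t$ increases up to $p$ and then decreases. Put $t^*=\max_{0\le m\le d}t(m/d)$.

**Subset selection.** Take $S$ uniform among the $m$-subsets. The case $m=1$ is randomized response.

**Windowed selection.** Choose a uniform arc of $\lceil\sqrt{md}\rceil$ categories, and then a uniform $m$-subset of that arc.

**Pulse channel.** Fix $\delta\in(0,1/2)$. With probability $1-\delta$, draw $\log\nu$ uniformly subject to $1/(2d)\le\nu\le2p$. Otherwise set $\nu=1/d$. Draw $\phi$ uniformly on $[0,1)$, and let $S$ be a uniform cyclic shift of

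$$\{c\in\{0,\dots,k\}:\ \nu c+\phi\in[0,p)+\mathbb Z\}.$$

Its inclusion probability is $p$. The component $\nu=1/d$ is a circular form of the square-wave mechanism of Li et al. (2020).

## 3 THEORETICAL RESULTS

### 3.1 Convexity and interaction

The first two results hold for arbitrary levels. For a set of categories $S$, put $\ell_S=(\mathbf 1+\lambda\mathbf 1_S)/(1+\lambda\sum_{c\in S}\pi_c)$. Let $\mathcal K$ be the polytope of matrices $\operatorname{Cov}(\ell_S)$, taken over all laws of $S$ with $\mathbb E\ell_S=\mathbf 1$.

**Theorem 3.1 (Concavity of width precision).** *For any norm in place of $\|D^{-1}\cdot\|_\infty$, the function $W$ is continuous, Loewner-nondecreasing, homogeneous of degree one and concave on positive semidefinite matrices. The region $\mathcal R$ is compact and convex, and it contains the triangle $v+w\le1$. Its frontier is given by the concave programs*

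$$\max\{W(K):K\in\mathcal K,\ V(K)\ge vV^*\},\qquad 0\le v\le1.$$

In particular, $\eta^*\ge1/2$ always.

Now allow any $\varepsilon$-LDP randomizer of each user's raw value, chosen from earlier reports. Define $F_{z,n}$ by $dF_{z,n}/dF=1+n^{-1/2}(\nabla z)_c/\pi_c$ on category $c$. Call an estimator *regular with covariance $\Gamma$* if $\sqrt nD\{\widehat{\boldsymbol Q}_n-\boldsymbol Q(F_{z,n})\}\Rightarrow N(0,\Gamma)$ under $F_{z,n}$ for every $z$.

**Proposition 3.2 (Interaction does not enlarge the region).** *For any sequence of such protocols there is one $K\in\mathcal K$ such that every regular estimator based on their reports has $\Gamma^{-1}\preceq\nabla^\top K\nabla$.*

This is a version of the private convolution argument of Steinberger (2024).

### 3.2 A shared information budget

**Theorem 3.3 (Volume–width inequality).** *As $d\to\infty$, uniformly over positive semidefinite $d\times d$ matrices with $K\mathbf 1=0$,*

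$$V(K)+\frac{2L^3}{\pi^2}\,W_0(K)\le\{1+o(1)\}\,\frac{\operatorname{tr}K}{d}. \tag{2}$$

Without its second term, (2) is the arithmetic–geometric mean inequality. Width precision is therefore paid for by the deficit in that inequality. The constant $1/\pi$ is familiar from factorization bounds for the variances of prefix sums (Fichtenberger et al., 2023). Privacy enters through the bound $\operatorname{tr}K\le dT$.

### 3.3 The limiting frontier

Let $\tau_j=j/d$ and $k\to\infty$, with $\varepsilon$ allowed to depend on $k$. Regions are subsets of $[0,1]^2$, and they converge in Hausdorff distance. Let $\kappa$ be the $(1-\alpha)$ quantile of the absolute maximum of a standard Brownian bridge, and put

$$\omega=\frac{\pi^2T}{2L^3}.$$

The case $D=I$ covers uniform data. It also covers any density when widths are expressed in rank units.

**Theorem 3.4 (Three phases).** *Let $D=I$.*

*(i) If $\lambda=o(L^3)$, then $V^*\sim T$, $W^*\sim\omega$, and*

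$$\mathcal R\to\{v+w\le1\},\qquad \eta^*\to1/2.$$

*For fixed $\varepsilon$, the same holds with $\widetilde W$ in place of $W$.*

*(ii) If $\lambda/L^3\to\infty$ and $\lambda=o(d)$, then*

$$\mathcal R\to\{w\le1/4\}\cup\{v\le4(\sqrt w-w)\},\qquad \eta^*\to16/25.$$

*(iii) If $\lambda/d\to\infty$, then $\mathcal R\to[0,1]^2$.*

*More generally, whenever $\lambda/L^3\to\infty$, we have $W^*\to\kappa^{-2}$, and $\mathcal R$ is within $o(1)$ of the set $\mathcal H$ of points dominated by convex combinations of*

$$\bigl(t(m/d)/t^*,\ u(m/d)^2\bigr),\qquad m=0,\dots,d. \tag{3}$$

The last statement includes the transition $\lambda\asymp d$. On the original measurement scale, a nonconstant density bends the frontier of phase (i).

**Theorem 3.5 (General densities at strong privacy).** *Suppose $F$ has a positive continuous density on a compact interval carrying all its mass. Put $g(\tau)=f\{F^{-1}(\tau)\}/\min f$. If $\varepsilon\to0$ and $k\to\infty$ at any rates, then $W^*\sim(\min f)^2\omega$ and*

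$$\mathcal R\to\{v\le\Psi(w)\},\qquad \Psi(w)=\exp\int_0^1\log\Bigl\{1-\frac{w}{g(\tau)^2}\Bigr\}\,d\tau. \tag{4}$$

Near level $\tau$, the width requirement consumes a fraction $w/g(\tau)^2$ of the local budget. Volume efficiency is the geometric mean of what remains.

## 4 CLOSED-FORM COMPARISONS

**Fixed privacy.** With $D=I$, any channel with volume efficiency tending to one has width efficiency tending to zero, and conversely. Matching both single-purpose optima asymptotically requires twice the users, which is the cost of two separate surveys.

**Tree reports.** For fixed $\varepsilon$ and $d$ a power of two, the fused-score variance formula of Liu & Hu (2026) has maximum asymptotic to $(\log_2d)^2/(4T)$. The pulse mixture in Appendix C approaches $L^2/(\pi^2T)$. This is smaller by the factor $\pi^2/(4\log^22)\approx5.1$.

**Intermediate privacy.** Volume is optimized by subsets of size about $d/\lambda$. Confining them to a window yields width efficiency $1/4$ at no first-order cost in volume. Making them four times larger gives $u=4/5$ and both efficiencies $16/25$. Each construction reserves a vanishing fraction of users for the pulse channel. The chord between the ends of the frontier reaches only $4/7$.

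**A sloped density.** For $f(x)=2x/3$ on $[1,2]$, we have $g(\tau)^2=1+3\tau$. By (4), an asymptotically width-optimal channel can retain volume efficiency $\Psi(1)=3\cdot4^{-4/3}\approx0.47$ at strong privacy.

## 5 CONCLUDING REMARKS

At fixed privacy, with many equally spaced quantiles and widths in rank units, the conflict between the two geometries is as severe as convexity allows. No enlargement of a mechanism library removes it. Shared reports begin to outperform divided samples once sampling noise dominates interval width.

We have not determined the frontier in the window $e^\varepsilon\asymp\log^3k$, or for nonconstant densities when $\varepsilon$ does not vanish. The limits involve logarithms of $k$ and do not predict values on small grids. Theorem 3.1 applies there exactly, although its program has $2^{k+1}$ variables.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

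Anonymous. Locally differentially private online quantile inference with an adaptive mechanism. Submitted to ICLR, 2027.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

R. D. Cook and W. K. Wong. On the equivalence of constrained and compound optimal designs. *J. Amer. Statist. Assoc.*, 89:687–692, 1994.

D. Cordero-Erausquelin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.

G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *Proc. VLDB Endowment*, 12, 2019.

H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*, 2023.

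J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 9:105–150, 1985.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.*, 17(17):1–51, 2016.

J. Kiefer. Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models*. North-Holland, 1975.

S. Kuriki and H. P. Wynn. Optimal experimental design that minimizes the width of simultaneous confidence bands. *Electron. J. Stat.*, 13, 2019.

Z. Li, T. Wang, M. Lopuhaä-Zwakenberg, N. Li, and B. Škorić. Estimating numerical distributions under local differential privacy. In *SIGMOD*, 2020.

Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

Y. Liu and Q. Hu. Infinite quantiles inference under local differential privacy. arXiv:2611.01353, 2026.

L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.*, 52:2139–2166, 2024.

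S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.

M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inform. Theory*, 64:5662–5676, 2018.

## A CHANNEL LEMMAS AND CONVEXITY PROOFS

We use three published Gaussian inequalities.

- **Anderson (1955).** Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set.
- **The (B)-theorem** (Cordero-Erausquelin et al., 2004). For standard Gaussian measure $\gamma_k$ and a symmetric convex set $A$, the map $x\mapsto\gamma_k(e^{\operatorname{diag}(x)}A)$ is log-concave on $\mathbb R^k$.
- **Gaussian concentration.** If $M$ is the maximum of a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$, then $\mathbb Ee^{s(M-\mathbb EM)}\le e^{s^2\sigma^2/2}$ for all real $s$.

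Positive constants $C$ and $c_0$ may change between lines.

To identify $\Sigma$, recall that Anonymous (2027) gives it as $PM^{-1}P^\top-\boldsymbol\tau\boldsymbol\tau^\top$. Here $M=K+\mathbf 1\mathbf 1^\top$, and the cumulative-sum matrix satisfies $P\nabla=I$ and $P\boldsymbol\pi=\boldsymbol\tau$. Since $M\boldsymbol\pi=\mathbf 1$, the form $M$ equals $\operatorname{diag}(J,1)$ in the basis $(\nabla,\boldsymbol\pi)$. Hence $M^{-1}=\nabla J^{-1}\nabla^\top+\boldsymbol\pi\boldsymbol\pi^\top$ and $\Sigma=J^{-1}$.

The next lemma is the staircase reduction of Kairouz et al. (2016).

**Lemma A.1.** *Every member of $\mathcal K$ comes from a channel. If a positive random vector satisfies $\boldsymbol\pi^\top\ell=1$, $\mathbb E\ell=\mathbf 1$ and $\max_c\ell_c\le e^\varepsilon\min_c\ell_c$, then $\operatorname{Cov}(\ell)\preceq K$ for some $K\in\mathcal K$.*

*Proof.* For the first claim, take $\mathsf Q_{A,c}=\mathbb P(S=A)(\ell_A)_c$. For the second, $\ell/\min_c\ell_c$ lies in $[1,e^\varepsilon]^d$ and is an average of its vertices. Thus $\ell=\sum_Sa_S\ell_S$ with $a_S\ge0$, and multiplying by $\boldsymbol\pi^\top$ gives $\sum_Sa_S=1$. Draw $S$ with these conditional probabilities. Then $\mathbb E(\ell_S\mid\ell)=\ell$, and Jensen's inequality applies. □

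*Proof of Theorem 3.1.* Homogeneity is immediate, and monotonicity is Anderson's inequality. Continuity is clear at nonsingular $J$. It extends to singular $J$ because $W\le C\lambda_{\min}(J)$, with $C$ depending on the norm and $\alpha$.

Let $A$ be the unit ball, so that $W(J)\ge1$ exactly when $\gamma_k(J^{1/2}A)\ge1-\alpha$. Given positive definite $J_0,J_1$, change coordinates so that $J_0=I$ and $J_1$ is diagonal. For $s\in[0,1]$ we then have $J_s:=(1-s)J_0+sJ_1\succeq J_1^s$. Anderson's inequality and the (B)-theorem give

$$\gamma_k(J_s^{1/2}A)\ge\gamma_k(J_1^{s/2}A)\ge\gamma_k(A)^{1-s}\gamma_k(J_1^{1/2}A)^s.$$

So $\{W\ge1\}$ is convex. Applying this to the matrices $J_i/W(J_i)$ yields $W(J_0+J_1)\ge W(J_0)+W(J_1)$. If either matrix is singular, the same inequality follows from monotonicity. Hence $W$ is concave.

The function $V$ has the same properties, by Minkowski's determinant inequality. Lemma A.1 therefore reduces all channels to the compact convex set $\mathcal K$. It follows that $\mathcal R$ is compact and convex and contains $(0,0)$, $(1,0)$ and $(0,1)$. □

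*Proof of Proposition 3.2.* The law of an observation given its category does not depend on $z$. Given the past, let $\ell_i$ collect the densities of report $i$ under each category relative to their $\boldsymbol\pi$-mixture, evaluated at that report. Under $F$, this vector satisfies Lemma A.1, and $\zeta_i=\nabla^\top\ell_i$ are bounded martingale differences.

Put $S_n=n^{-1/2}\sum_i\zeta_i$ and $H_n=n^{-1}\sum_i\zeta_i\zeta_i^\top$. Then $\operatorname{Cov}(S_n)\preceq\nabla^\top K_n\nabla$ for some $K_n\in\mathcal K$. Pass to a subsequence with $K_n\to K$. The likelihood ratio of the reports is

$$\prod_i(1+n^{-1/2}z^\top\zeta_i)=\exp\{z^\top S_n-z^\top H_nz/2+o(1)\},$$

and it is bounded in $L^2$ by Azuma's inequality.

Given a regular estimator, put $U_n=-\sqrt nD(\widehat{\boldsymbol Q}_n-\boldsymbol Q)$. Along a further subsequence, $(U_n,S_n,H_n)\Rightarrow(U,S,H)$ under $F$. Since $F_{z,n}(Q_j)=\tau_j+z_j/\sqrt n$, we have $\sqrt nD\{\boldsymbol Q(F_{z,n})-\boldsymbol Q\}\to-z$. Thus $U_n\Rightarrow N(z,\Gamma)$ under $F_{z,n}$, and Le Cam's third lemma gives

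$$\mathbb E\bigl[Ue^{z^\top S-z^\top Hz/2}\bigr]=z.$$

Here $U$ is Gaussian, $S$ is sub-Gaussian and $H$ is bounded. We may therefore differentiate at zero, obtaining $\mathbb EUS^\top=I$. Cauchy–Schwarz gives $\Gamma^{-1}\preceq\operatorname{Cov}(S)\preceq\nabla^\top K\nabla$. □

## B GAUSSIAN MAXIMA AND THE BUDGET INEQUALITY

A *series with weights* $\theta_j$ is the process on $\mathbb R/\mathbb Z$ given by

$$G(x)=\sum_{j\ge1}\sqrt{\theta_j}\,(\xi_j\cos2\pi jx+\xi_j'\sin2\pi jx),$$

with independent standard normal coefficients. For $\theta_j=1/(2\pi^2j^2)$, the series converges uniformly almost surely and $G-G(0)$ is a standard Brownian bridge.

Suppose $K$ is circulant, with $K\mathbf 1=0$ and positive eigenvalues $\mu_j=\mu_{d-j}$ at the other frequencies. The covariance of $\nabla Z$ is the pseudoinverse of $K$. Comparing the covariances of increments gives

$$(Z_c)_c\overset{d}{=}\{G(c/d)-G(0)\}_c,\qquad \theta_j=\frac1{2d\mu_j\sin^2(\pi j/d)},\quad 1\le j\le d/2, \tag{5}$$

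where the weight at $j=d/2$ is halved. Write $\operatorname{osc}$ for maximum minus minimum.

**Lemma B.1 (Arbitrary spectra).** *Let $G$ have positive weights $\theta_1,\dots,\theta_N$ and no others. Put $\Lambda=\log N$ and $\mathcal E=\sum_{j\le N}(j^2\theta_j)^{-1}$. For each $\delta>0$, uniformly in the weights,*

$$\mathbb P\Bigl\{\tfrac12\operatorname{osc}G\le(1-\delta)\sqrt{2\Lambda^3/\mathcal E}\Bigr\}\to0\qquad(N\to\infty).$$

*Proof. Step 1: octaves.* Rescale so that $\mathcal E=\Lambda$. We must show that $\frac12\operatorname{osc}G\ge(\sqrt2-o_{\mathbb P}(1))\Lambda$. By Anderson's inequality we may replace $\theta_j$ by $\min\{\theta_j,(\log\Lambda)/j\}$. We may also discard $j\ge2^R$, where $R=\lfloor\log_2N\rfloor$. Over the retained frequencies,

$$\sum_j(j^2\theta_j)^{-1}\le\Lambda+\frac{1+\Lambda}{\log\Lambda},\qquad \sigma^2:=\operatorname{Var}G(x)\le C\Lambda\log\Lambda .$$

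Write $G=\sum_{r=0}^{R-1}\sigma_rX_r$, where $X_r$ has unit variance and contains the frequencies $2^r\le j<2^{r+1}$. Let $\mathcal E_r$ be the sum of $(j^2\theta_j)^{-1}$ over this octave. Cauchy–Schwarz gives $\sigma_r^2\mathcal E_r\ge(\sum1/j)^2\ge\log^22$. With $\gamma=\sqrt{2\log2}$, Jensen's inequality yields

$$\gamma\sum_r\sigma_r\ge\sqrt2\,(R\log2)^{3/2}\Bigl(\sum_r\mathcal E_r\Bigr)^{-1/2}\ge(\sqrt2-o(1))\Lambda. \tag{6}$$

*Step 2: a partition by correlation.* Let $\varrho_r(x)=\mathbb EX_r(x)X_r(0)$. Since $\sigma_r^2\ge c_0/\Lambda$, summing over the octave gives

$$\int\varrho_r^2=\frac{\sum\theta_j^2}{2\sigma_r^4}\le C\Lambda^22^{-r},\qquad |\varrho_r'|\le4\pi2^r.$$

Within distance $h_r=2^{-r}/(8\pi\Lambda)$ of the set $\{\varrho_r>1/\Lambda\}$, we have $\varrho_r>1/(2\Lambda)$. By Chebyshev's inequality, an $h_r$-separated subset of that set has at most $C\Lambda^5$ points. Hence $C\Lambda^5$ arcs of length $2^{-r}$ cover it.

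Assign to each $x$ the largest $q$ with $\varrho_q(x)>1/\Lambda$, or $q=0$ if there is none. The covers split the circle into at most $C\Lambda^6$ Borel sets $I$. Each has an index $q$, lies in an arc of length $2^{-q}$, and satisfies $\varrho_r\le1/\Lambda$ on $I$ for all $r>q$.

*Step 3: change of measure.* Let $\mathbb P'$ have density

$$\int_0^1\exp\Bigl\{\gamma\sum_rX_r(x)-\gamma^2R/2\Bigr\}dx$$

with respect to $\mathbb P$. Under $\mathbb P'$, each $X_r$ is shifted by $\gamma\varrho_r(\cdot-x)$ for one independent uniform $x$. Evaluating $G$ at that point gives $\mathbb E'\max G\ge\gamma\sum_r\sigma_r$.

By stationarity, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is

$$\mathrm{KL}=\mathbb E\log\sum_IY_I,\qquad Y_I=\int_I\prod_r\exp\{\gamma X_r(x)+\gamma^2\varrho_r(x)-\gamma^2/2\}\,dx .$$

For a set $I$ of index $q$, let $M_I$ be the maximum of $\sum_{r\le q}X_r$ on its arc. Because $e^{\gamma^2/2}=2$,

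$$\mathbb E(Y_I\mid X_0,\dots,X_q)\le2^{-q}\,2^{q+1}e^{\gamma^2R/\Lambda}e^{\gamma M_I}\le Ce^{\gamma M_I}.$$

The derivative of $\sum_{r\le q}X_r$ has standard deviation at most $C2^q$, so $\mathbb EM_I\le C$. Take $\beta=\Lambda^{-1/2}$. Conditional Jensen and Gaussian concentration give $\mathbb EY_I^\beta\le Ce^{\beta^2\gamma^2R/2}\le C$. Since $y\mapsto y^\beta$ is subadditive,

$$\mathrm{KL}\le\beta^{-1}\log\sum_I\mathbb EY_I^\beta\le C\sqrt\Lambda\log\Lambda .$$

*Step 4: return to $\mathbb P$.* The entropy variational inequality and concentration give

$$\mathbb E'\max G-\mathbb E\max G\le\sqrt{2\sigma^2\,\mathrm{KL}}=o(\Lambda).$$

By (6), $\mathbb E\max G\ge(\sqrt2-o(1))\Lambda$. As $\sigma=o(\Lambda)$, concentration for $G$ and $-G$ finishes the proof. □

*Proof of Theorem 3.3.* We may assume that $J$ is nonsingular. Let $W^\circ$ be the precision for the norm $\frac12\operatorname{osc}(0,z_1,\dots,z_k)$, so that $W_0\le W^\circ$. This norm is unchanged by a cyclic shift of the increments $\nabla z$. Since $\det(\nabla^\top\nabla)=d$, the quantity $V$ is the geometric mean of the $k$ nonzero eigenvalues of $K$.

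By Theorem 3.1, averaging $K$ over cyclic shifts decreases neither $V$ nor $W^\circ$. It also preserves the trace. So it suffices to prove (2) for $W^\circ$ and circulant $K$.

Normalize $\operatorname{tr}K=d$. Put $N=\lfloor d/L\rfloor$, $a=(2/d)\sum_{j\le N}\mu_j$ and $\beta=2N/k\to0$. Apply the arithmetic–geometric mean inequality separately to the $2N$ lowest frequencies and to the others:

$$V\le\frac dk\Bigl(\frac a\beta\Bigr)^\beta\Bigl(\frac{1-a}{1-\beta}\Bigr)^{1-\beta}\le\{1+o(1)\}(1-a)^{1-\beta}\le1-a+o(1).$$

For width, Anderson's inequality lets us discard the frequencies above $N$ in (5). The remaining series has

$$\mathcal E\le\frac{2\pi^2}d\sum_{j\le N}\mu_j=\pi^2a .$$

Bernstein's inequality for trigonometric polynomials gives $\|G'\|_\infty\le\pi N\operatorname{osc}G$. The oscillation on the grid is therefore at least $(1-\pi N/d)\operatorname{osc}G$. Since $\log N\sim L$, Lemma B.1 gives $W^\circ\le\{1+o(1)\}\pi^2a/(2L^3)$. Adding the two bounds proves (2). □

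## C PROOFS FOR THE THREE PHASES

For $K\in\mathcal K$, write $s=|S|/d$. Direct calculation gives $\|\ell_S-\mathbf 1\|^2=d\,t(s)$. Therefore

$$\operatorname{tr}K=d\,\mathbb Et(s)\le dT,\qquad V(K)\le\frac dk\,\mathbb Et(s),\qquad V^*=\frac dk\,t^*. \tag{7}$$

The last equality holds because subset selection has equal nonzero eigenvalues. If $\lambda=o(d)$, taking $m=\lceil pd\rceil$ shows that $V^*\sim T$.

For the channel (1), and any complex vector $x$ with zero sum,

$$x^*Kx=\frac{\lambda^2}{1+\lambda s}\,\mathbb E\,\frac{|\sum_{c\in S}x_c|^2}{1+\lambda|S|/d}. \tag{8}$$

In (8), $s$ and the law of $S$ are those of (1).

**Lemma C.1 (Pulse spectrum).** *Suppose $\lambda\le L^4$ and $d$ is large. The weights (5) of the pulse channel satisfy*

$$\theta_j\le C_\delta\Bigl(\frac{1+T^{-1}}{j^2}+\frac L{Tj}\Bigr)\qquad(1\le j\le d/2), \tag{9}$$

$$\theta_j\le\frac{\{1+o(1)\}L}{(1-\delta)\pi^2Tj}\qquad(L^7\le j\le d/L^6). \tag{10}$$

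*If $\lambda=o(L^3)$, then $\|Z\|_\infty\le\{1+o_{\mathbb P}(1)\}\{(1-\delta)\omega\}^{-1/2}$.*

*Proof.* The points $\nu c+\phi$ meet at most $\nu d+2$ pulses, each containing at most $p/\nu+1$ of them. Thus

$$|S|\le pd\Bigl(1+\frac2{\nu d}\Bigr)\Bigl(1+\frac\nu p\Bigr)\le15pd .$$

When $L/d\le\nu\le p/L$, the bound improves to $\{1+o(1)\}pd$.

Let $A_m=\sin^2(\pi mp)/(\pi m)^2$ be the squared moduli of the Fourier coefficients of $\mathbf 1_{[0,p)}$. Then $\sum_{m\ge1}A_m=p(1-p)/2$, and $A_m\ge4p^2/\pi^2$ for $m\le1/(2p)$. Let $\Phi(y)=d^{-1}|\sum_ce^{2\pi\mathrm icy}|^2$ be the Fejér kernel. It has mass $1-O(1/L)$ on $[-L/d,L/d]$, and mass at least $2/\pi^2$ on $[-1/(2d),0]$.

Cyclic shifts preserve Fourier moduli, so Parseval's identity in $\phi$ gives

$$d^{-1}\,\mathbb E\Bigl(\Bigl|\sum_{c\in S}e^{-2\pi\mathrm ijc/d}\Bigr|^2\Bigm|\nu\Bigr)\ge\sum_{m\ge1}A_m\Phi(m\nu-j/d).$$

Insert this into (8). The continuous part of $\nu$ has density at least $(1-\delta)/\{(L+1)\nu\}$, and the substitution $y=m\nu$ preserves $d\nu/\nu$. We use three ranges of $j$.

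(a) Let $L^7\le j\le d/L^6$. Keep $\nu\in[L/d,p/L]$ and $m\le L^5$. For each such $m$, the range of $y$ contains $[(j-L)/d,(j+L)/d]$. The omitted coefficients sum to at most $L^{-5}=o(p)$. Hence $\mu_j\ge\{1-\delta-o(1)\}Td/(2Lj)$.

(b) Let $1/(2p)\le j\le d/2$. Keep the integers $m\in[1/(4p),1/(2p)]$, of which there are at least $c_0/p$. Each range $[m/(2d),2pm]$ contains $[(j-\frac12)/d,j/d]$. Hence $\mu_j\ge c_0Td/(Lj)$.

(c) Let $j<1/(2p)$. Keep the atom $\nu=1/d$ and the term $m=j$. Since $\Phi(0)=d$, we get $\mu_j\ge c_0\delta Tpd$. Also $1/p\le4T+3$.

Substitution in (5) proves (9) and (10).

By Anderson's inequality, we may now replace $G$ by a sum of two independent series. The first has weights $C_\delta(1+T^{-1})/j^2$. Its supremum is $O_{\mathbb P}(\sqrt{1+T^{-1}})$, which is $o_{\mathbb P}(\omega^{-1/2})$ because $T=o(L^3)$. The second has variance at most

$$\frac{\{1+o(1)\}L^2}{(1-\delta)\pi^2T}, \tag{11}$$

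since the frequencies outside (10) contribute $O(L\log L/T)$. By a union bound, its absolute maximum on the grid is at most $\{1+o_{\mathbb P}(1)\}\sqrt{2L}$ standard deviations. Its value at zero is of smaller order. □

*Proof of Theorem 3.4(i).* By (2) and (7), every channel satisfies $V/T+W_0/\omega\le1+o(1)$. We have $V^*\sim T$, and Lemma C.1 with $\delta\downarrow0$ then gives $W^*\sim\omega$. Hence $v+w\le1+o(1)$ on $\mathcal R$. Theorem 3.1 supplies the reverse inclusion.

The upper bound also applies to $\widetilde W\le W$. For attainment at fixed $\varepsilon$, consider the binary channel that reports one with probability $(1+\lambda c/k)/(2+\lambda)$. Summation by parts shows that its information form is at least $c_\varepsilon\bar z^2$, where $\bar z=d^{-1}\sum_jz_j$ and $c_\varepsilon>0$.

For the pulse channel, $Z_j-\bar Z$ corresponds to $G(j/d)$ in (5). Its variance $\sigma^2$ obeys (11), since $\varepsilon$ is fixed. Mix the pulse and binary channels with weights $1-\delta$ and $\delta$. The resulting $J$ satisfies

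$$|z_j|\le|z_j-\bar z|+|\bar z|\le\{\sigma(1-\delta)^{-1/2}+C_{\varepsilon,\delta}\}\sqrt{z^\top Jz}.$$

Thus $\max_j\Sigma_{jj}\le\{1+o(1)\}L^2/\{(1-\delta)^2\pi^2T\}$.

A union bound gives $\widetilde W\ge\{2\log(2k/\alpha)\max_j\Sigma_{jj}\}^{-1}$ for every channel. This lower bound is monotone and homogeneous in $J$. Mixing further with subset selection, and letting $\delta\downarrow0$, attains the whole line. □

*Proof of the remaining parts of Theorem 3.4.* Assume $\lambda/L^3\to\infty$.

*Step 1: upper bound.* Let $K\in\mathcal K$ and $s=|S|/d$. For nonempty $S$ we have $\ell_S-\mathbf 1=u(s)(\mathbf 1_S/s-\mathbf 1)$, and the empty set contributes zero. For $x\perp\mathbf 1$, Cauchy–Schwarz within $S$ gives

$$x^\top Kx\le d\sum_ca_cx_c^2,\qquad a_c=\mathbb E\bigl[u(s)^2\mathbf 1_S(c)/s\bigr]+d^{-1/2}.$$

The average of the $a_c$ is $\bar a=\mathbb Eu(s)^2+d^{-1/2}\le2$.

The Gaussian vector with precision form $d\sum_ca_c(\nabla z)_c^2$ is a sampled Brownian bridge. Its duration is $\sum_c(da_c)^{-1}\ge1/\bar a$, and its sampling gaps are at most $d^{-1/2}$. Anderson's inequality and path continuity yield, uniformly in $K$,

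$$W_0(K)\le\kappa^{-2}\,\mathbb Eu(s)^2+o(1). \tag{12}$$

*Step 2: windowed selection.* Take $m\ge1$ with $s=m/d\to0$, and put $h=\lceil\sqrt{md}\rceil$. Expanding the square for a uniform subset of an arc gives

$$\mathbb E\Bigl|\sum_{c\in S}e^{-2\pi\mathrm ijc/d}\Bigr|^2\ge m-\frac{m(m-1)}{h-1}\ge m(1-\sqrt s).$$

For fixed $j$, the left side is $\{1-o(1)\}m^2$, because $h/d\to0$. By (8),

$$\mu_j\ge(1-\sqrt s)\,t(s)\ \text{ for all }j\ne0,\qquad \mu_j\ge\{1-o(1)\}\,u(s)^2d\ \text{ for fixed }j\ne0.$$

Give this channel weight $1-\delta$. Give weight $\delta$ to the pulse channel built for $\lambda'=\min(\lambda,L^4)$, which is also $\varepsilon$-LDP. Its constant $T'$ satisfies $T'/L^3\to\infty$. The mixture has $V\ge\{1-\delta-o(1)\}t(s)$.

For width, pass to a subsequence with $u(s)\to u_0$. Only $u_0>0$ needs an argument. Fix $j_0$. By (5) and (9), the weights of the mixture are bounded by the sum of

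$$\frac{1+o(1)}{2\pi^2j^2(1-\delta)u_0^2},\qquad \frac{C_\delta\mathbf 1\{j>j_0\}}{j^2},\qquad \frac{C_\delta L\,\mathbf 1\{j\le d/2\}}{T'j}.$$

The first series gives a multiple of the Brownian bridge. The supremum of the second tends to zero in probability as $j_0\to\infty$. The third has grid maximum $O_{\mathbb P}(\sqrt{L^3/T'})=o_{\mathbb P}(1)$. Hence

$$\liminf W_0\ge(1-\delta)u_0^2\kappa^{-2}.$$

*Step 3: the hull.* The choice $m=\lceil d/\sqrt\lambda\rceil$ has $s\to0$, $u(s)\to1$ and $t(s)=u(s)^2(1-s)/s\to\infty$. With (12), this gives $W^*\to\kappa^{-2}$ and $t^*\to\infty$. Equations (7) and (12) then place $\mathcal R$ within $o(1)$ of $\mathcal H$.

Conversely, consider any sequence of points (3). Along a subsequence with $m/d\to0$, Step 2 with $\delta\downarrow0$ places them within $o(1)$ of $\mathcal R$. Along a subsequence with $m/d$ bounded below, their first coordinates vanish, and $\mathcal R$ contains $\{0\}\times[0,1]$. Since $\mathcal R$ is convex and closed downward, $\mathcal H$ is within $o(1)$ of $\mathcal R$.

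*Step 4: the two phases.* We have the identity $t=\lambda u(1-u)-u^2$. If $\lambda=o(d)$, then $t^*\sim\lambda/4$, and the values $u(m/d)$ become dense in $[0,1]$. The points (3) therefore fill the curve $(4u(1-u),u^2)$. The function $4(\sqrt w-w)$ is concave with maximum one at $w=1/4$, and its nonzero fixed point is $16/25$. This proves (ii).

If $\lambda/d\to\infty$, then $m=1$ attains $t^*$ and $u(1/d)\to1$. This proves (iii). □

## D PROOF FOR GENERAL DENSITIES

*Proof of Theorem 3.5.* Rescale so that $\min f=1$. Fix $B$, and divide the categories into consecutive blocks $I_b$ of sizes $d_b=d/B+O(1)$. Let $g_b^-$ and $g_b^+$ be the minimum and maximum of $g$ on $[(b-1)/B,b/B]$.

Let $E_b$ consist of the zero-sum vectors supported on $I_b$, and let $E_0$ consist of the zero-sum vectors that are constant on blocks. These spaces decompose $\mathbf 1^\perp$ orthogonally. Recall that $V^*\sim T$, and note that $\log d_b\sim L$.

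*Step 1: upper bound.* Take $K\in\mathcal K$ with nonsingular $J$, and let $K_b$ be its compression to $E_b$. The entries of $\ell_S$ lie in an interval of length at most $\lambda$. Hence $\operatorname{tr}K_b\le d_b\lambda^2/4=d_be^\varepsilon T$.

Given all other coordinates, the coordinates of $Z$ interior to block $b$ have precision $\nabla^\top K_b\nabla$. Marginal covariance dominates conditional covariance, so Anderson's inequality gives $W(K)\le\{g_b^++o(1)\}^2W_0(K_b)$. Applying Theorem 3.3 within the block yields

$$\frac{V(K_b)}T+\frac{W(K)}{(g_b^+)^2\omega}\le1+o(1).$$

Fischer's determinant inequality and (7) give $V(K)^k\le(dT)^{B-1}\prod_bV(K_b)^{d_b-1}$. Every limit point $(v,w)$ of $(V/T,W/\omega)$ therefore satisfies

$$w\le\min_b(g_b^+)^2,\qquad v\le\prod_b\{1-w/(g_b^+)^2\}^{1/B}.$$

Let $B\to\infty$ through powers of two. We obtain $w\le1$ and, by monotone convergence, $v\le\Psi(w)$.

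*Step 2: construction.* Fix $w\in(0,1)$ and put $a_b=w/(g_b^-)^2$. Define a random set $S$ as follows.

- With probability $1-\delta$, take a union of independent sets $S_b\subseteq I_b$. With probability $a_b$, the set $S_b$ is the pulse set on $I_b$ viewed as a cycle. Otherwise it contains each category independently with probability $p$.
- With probability $\delta$, include each whole block independently with probability $p$.

Use the channel (1). By (8), for any channel of that form and real $x\perp\mathbf 1$, the quantity $x^\top Kx$ lies between $e^{-2\varepsilon}$ and one times $\lambda^2\mathbb E(\sum_{c\in S}x_c)^2$.

Write $x=x^{(0)}+\sum_bx^{(b)}$ for the orthogonal decomposition. Each $\operatorname{Cov}(\mathbf 1_{S_b})$ is circulant, so it has no cross term between constants and $E_b$. Also $\lambda^2p(1-p)\ge T$. With $K_b^{\rm p}$ the pulse matrix on block $b$, we obtain

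$$e^{2\varepsilon}x^\top Kx\ge(1-\delta)\sum_b\Bigl\{a_b\,x^{(b)\top}K_b^{\rm p}x^{(b)}+(1-a_b)T\|x^{(b)}\|^2\Bigr\}+\delta T\sum_b\Bigl(\sum_{c\in I_b}x_c\Bigr)^2. \tag{13}$$

The last term depends only on $x^{(0)}$ and is at least $\delta T\|x^{(0)}\|^2$.

Dropping the pulse terms from (13) gives

$$\liminf V/T\ge(1-\delta)\prod_b(1-a_b)^{1/B}.$$

For width, drop the terms containing $1-a_b$ instead. The Gaussian vector of the remaining form is a piecewise linear function of size $O_{\mathbb P}(T^{-1/2})$, plus independent pulse errors in the blocks. The error in block $b$ is scaled by $e^\varepsilon\{(1-\delta)a_b\}^{-1/2}$. Lemma C.1 and Anderson's inequality give

$$\liminf W/\omega\ge(1-\delta)^2\min_ba_b(g_b^-)^2=(1-\delta)^2w.$$

Letting $\delta\downarrow0$ and $B\to\infty$ attains $(\Psi(w),w)$ for every $w\in(0,1)$. With Step 1, this gives $W^*\sim\omega$. Finally, $\Psi$ is continuous on $[0,1]$ by monotone convergence, and $\mathcal R$ is closed downward. This proves (4). □
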